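\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sP}{\mathsf{P}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}
\title{\bf\large ON THE SHARP RATE OF CONVERGENCE OF $c$-RECTIFIED FLOW TO OPTIMAL TRANSPORT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract.} The $c$-Rectified Flow ($c$-RF) method improves a coupling of two distributions by interpolating it linearly, learning the gradient field that generates this interpolation, and integrating that field. Liu proposed it as a solver for Optimal Transport (OT) and asked whether its optimality gap decays exponentially under a condition of strong convexity type. Later work gave counterexamples and conditional guarantees. In this note, we answer the question for the quadratic cost and arbitrary smooth positive densities on the torus, assuming nothing about the iterates. From a smooth starting map with a small gap, the gap decays as $(1-\alpha\cot\alpha)^{2k}$, where $\sin\alpha=\frac{\kappa-1}{\kappa+1}$ and $\kappa$ is the condition number of the Brenier potential. This rate is dimension-free, has the accelerated form $1-\Theta(\kappa^{-1/2})$, and cannot be improved. Smoothness of the starting map cannot be dropped. A finite continuation phase supplies a suitable starting map for every pair of such densities.

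\section{Background on related works}
This section fixes the setting and reviews Optimal Transport, Action Matching and $c$-Rectified Flow, together with what is known about the convergence of the latter.

Throughout, $\mu$ and $\nu$ are smooth positive probability densities on $\R^d/\mathbb Z^d$. A map of the torus is given by a lift $S:\R^d\to\R^d$ with $S-\id$ periodic. It is a \textit{transport map} if $S_\#\mu=\nu$, and its cost is $\cC(S):=\int|S(x)-x|^2\mu(x)\,dx$. We write $\la\cdot,\cdot\ra$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. The fields $w$ with $\dv(\mu w)=0$ form the orthogonal complement $\cD$ of the gradients of periodic functions. The orthogonal projection onto $\cD$ is $\Pi$.

\paragraph{Optimal Transport (OT) \cite{cordero}.} We use the following form of the theorems of Brenier and Caffarelli on the torus; see \cite{cordero,manole}. The quadratic OT problem has a unique solution. It is a smooth diffeomorphism $T=\nabla\Psi$, the function $\psi:=\Psi-|\cdot|^2/2$ is periodic, and
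$$\ell I\preceq H:=D^2\Psi\preceq LI\quad\text{for some }0<\ell\le L.$$
If $\log\mu,\log\nu$ range over a bounded subset of $C^\infty$ (a \textit{bounded family}), then $1/\ell$ and each derivative of $\psi$ stay bounded. We set $\kappa:=L/\ell$ and call $e(S):=\cC(S)-\cC(T)$ the \textit{optimality gap}.

Let $\varphi$ be convex with $\varphi-|\cdot|^2/2$ periodic. Its conjugate $\overline\varphi$ has the same two properties. Hence, for every transport map $S$,
\begin{equation}\label{eq:dual}
\cC(S)=2\int\big[\varphi(x)+\overline\varphi(S(x))-x\cdot S(x)\big]\mu(x)\,dx+\mathrm{Const}(\varphi).
\end{equation}
This classical duality also underlies Optimal Flow Matching \cite{ofm}. The bracket is nonnegative and vanishes where $S=\nabla\varphi$. For $\varphi=\Psi$ the constant is therefore $\cC(T)$, and
\begin{equation}\label{eq:gap}
\|S-T\|^2/L\le e(S)\le\|S-T\|^2/\ell .
\end{equation}

\paragraph{Action Matching (AM) \cite{am}.} Given a path of densities $\{p_t\}_{t\in[0,1]}$, AM learns potentials $s_t$ with $\partial_tp_t+\dv(p_t\nabla s_t)=0$. The flow $\dot\Phi_t=\nabla s_t(\Phi_t)$, $\Phi_0=\id$, pushes $p_0$ to $p_t$. For a smooth positive path, the equation for $s_t$ is elliptic and the flow is smooth.

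\paragraph{$c$-Rectified Flow ($c$-RF) \cite{liu}.} This method is Rectified Flow \cite{rf} with the velocity restricted, for the quadratic cost, to gradients. Given a transport map $S$, one sets $X_t:=(1-t)\,\id+tS$ and solves
\begin{equation}\label{eq:loss}
\cL(S):=\inf_{s}\int_0^1\|S-\id-\nabla s_t\circ X_t\|^2\,dt
\end{equation}
over periodic $s_t$. This is AM for the path $(X_t)_\#\mu$. The new transport map is $\cR(S):=\Phi_1$, and the iteration is $S_{k+1}=\cR(S_k)$. The same step applies to a general coupling. We call a smooth transport map \textit{admissible} if every $X_t$ is a diffeomorphism. This holds when $\sup|DS-H|_{\rm op}<\ell$, since $X_t$ is then strongly monotone.

\paragraph{Convergence of $c$-RF.} Liu \cite{liu} proved that the smallest of the first $k$ losses is $O(1/k)$. He asked whether $e(S_k)$ itself can be bounded, and whether some condition like strong convexity makes it decay exponentially; see also the survey \cite{survey}. Hertrich, Chambolle and Delon \cite{hcd} found non-optimal fixed points, so some condition is needed. Chambolle and Hertrich \cite{ch} study the limit points of a variant with minibatch OT. The closest result is that of Wang, Xu, Liu and Zhou \cite{wang}, who obtain convergence under compactness assumptions and an exponential rate under a projection-stability assumption. For the continuous-time flow of Angenent, Haker and Tannenbaum \cite{aht}, which also removes the divergence-free part of a map, exponential convergence near a strictly convex potential is proved in \cite{nguyen}.

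Our Theorem~\ref{th:pl} is an explicit one-step bound, and like \cite{wang} it is conditional. The main result is Theorem~\ref{th:main}, whose hypotheses concern only $S_0$. Theorems~\ref{th:sharp} and~\ref{th:crack} show that it is sharp, and Theorem~\ref{th:global} gives global consequences. All steps of $c$-RF are taken exactly, at the population level.

\section{A direct bound on the optimality gap}
In this section, we write one step of $c$-RF as a rearrangement of the source and use this formula to bound the gap by the training loss.

\begin{lemma}\label{lem:step}
Let $S$ be admissible, $W:=S-T$ and $G_t:=DX_t^\top DX_t$. There are smooth $\omega_t\in\cD$ and periodic $q_t$ with
\begin{equation}\label{eq:omega}
G_t\omega_t=W-\nabla q_t .
\end{equation}
The flow $\dot\xi_t=-\omega_t\circ\xi_t$, $\xi_0=\id$, preserves $\mu$, and
\begin{equation}\label{eq:step}
\Phi_t=X_t\circ\xi_t,\qquad \cL(S)=\int_0^1\|DX_t\,\omega_t\|^2dt,\qquad e(\cR(S))\le e(S)-\cL(S).
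\end{equation}
\end{lemma}
\begin{proof}
Let $q_t$ be the mean-zero solution of the elliptic equation $\dv(\mu G_t^{-1}(W-\nabla q_t))=0$, and define $\omega_t$ by \eqref{eq:omega}. Both are smooth in $(t,x)$. Since $\omega_t\in\cD$, its flow preserves $\mu$. Put $V:=S-\id=W+\nabla\psi$. Then $DX_t^\top V=V+t\nabla|V|^2/2$, so
$$DX_t^\top(V-DX_t\,\omega_t)=\nabla\big(q_t+\psi+t|V|^2/2\big).$$
Define $s_t$ by $s_t\circ X_t=q_t+\psi+t|V|^2/2$. We get $\nabla s_t\circ X_t=V-DX_t\,\omega_t$. For any smooth periodic $g$,
$$\la DX_t\,\omega_t,\nabla g\circ X_t\ra=\la\omega_t,\nabla(g\circ X_t)\ra=0 .$$
Thus $s$ minimizes \eqref{eq:loss}, which gives the formula for $\cL(S)$. Next, $\partial_t(X_t\circ\xi_t)=(V-DX_t\,\omega_t)\circ\xi_t=\nabla s_t(X_t\circ\xi_t)$, which identifies $\Phi_t$. Finally, Jensen's inequality and the orthogonality above give $\cC(\Phi_1)\le\int_0^1\|\nabla s_t\circ X_t\|^2dt=\cC(S)-\cL(S)$, as in \cite{liu}.
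\end{proof}

\begin{theorem}\label{th:pl}
Let $S$ be admissible and $K$-Lipschitz, and write $S=\nabla\varphi+b$ with $b:=\Pi(S-\id)$. Then $\|b\|^2\le K\cL(S)$. If also $D^2\varphi\succeq mI$ with $m>0$, then
$$e(S)\le\frac Km\,\cL(S),\qquad e(\cR(S))\le\Big(1-\frac mK\Big)e(S).$$
\end{theorem}
\begin{proof}
Note that $b=\Pi W$. Testing \eqref{eq:omega} against $b$ gives
$$\|b\|^2=\la DX_t\,\omega_t,DX_t\,b\ra\le(1-t+tK)\,\|DX_t\,\omega_t\|\,\|b\|.$$
Since $\int_0^1(1-t+tK)^{-2}dt=1/K$, the first claim follows. Now apply \eqref{eq:dual} to $S$ and to $T$. The bracket is nonnegative for $T$. For $S$ it is at most $|b|^2/(2m)$, because $\nabla\overline\varphi$ is $1/m$-Lipschitz. Hence $e(S)\le\|b\|^2/m$, and \eqref{eq:step} finishes the proof.
\end{proof}

\section{Exponential convergence of $c$-Rectified Flow}
In this section, we prove convergence with no assumption along the iteration. The obstacle is a loss of derivatives: the coefficients of \eqref{eq:omega} contain $DS$, so the natural estimate for the learned velocity costs one derivative of $S$ at every step. We show that the flow of this velocity regains that derivative.

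For an integer $r\ge0$, let $\|u\|_r:=\max_{|\beta|\le r}\|\partial^\beta u\|_{C^{0,1/2}}$. Define
$$\theta(\kappa):=1-\alpha\cot\alpha,\qquad \alpha:=\arcsin\frac{\kappa-1}{\kappa+1},$$
with $\theta(1)=0$. We have $1-\theta(\kappa)\ge\cos\alpha\ge\kappa^{-1/2}$. Also, $1-\theta(\kappa)\sim\pi\kappa^{-1/2}$ as $\kappa\to\infty$, and $\theta(\kappa)\sim(\kappa-1)^2/12$ as $\kappa\to1$.

\begin{theorem}\label{th:main}
Let $\lambda\in(0,1)$ satisfy $\lambda\ge\theta(\kappa)$. There is an integer $r>3$ such that for every $R>0$ there is $\varepsilon_0>0$ with the following property. If $S_0$ is a smooth transport map with $\|S_0-T\|_r\le R$ and $e(S_0)\le\varepsilon_0$, then all iterates are admissible, $S_k\to T$ in $C^\infty$, and
$$e(S_k)\le2\lambda^{2k}e(S_0)\qquad\text{for all }k\ge0.$$
The same $r$ and $\varepsilon_0$ serve for any bounded family of densities with $\theta(\kappa)\le\lambda$.
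\end{theorem}

\begin{proof}
Put $U:=T-\id$, $T_t:=\id+tU$ and $J_t:=DT_t=(1-t)I+tH$. Constants $M$ depend only on $\mu,\nu$ and \textit{never on} $r$, while $C_r$ may depend on $r$. All constants are uniform over bounded families.

In Steps 3--5, $S$ is a smooth transport map, $W=S-T$, and $\delta:=\|W\|_3$ is below a threshold that may depend on $r$. With the notation of Lemma~\ref{lem:step}, set
$$z_t:=\xi_t-\id,\qquad \phi_t:=\Phi_t-T_t,\qquad E_t:=G_t-J_t^2,\qquad W':=\cR(S)-T=\phi_1 .$$

\medskip\noindent\textbf{Step 1: the linearized step.} On $\cD$, define the operators
$$\sH:=\Pi H,\qquad A_t:=\Pi J_t^2,\qquad \sP:=\int_0^1A_t^{-1}dt,\qquad\Lambda:=I-\sP\sH .$$
The operator $\Lambda$ is self-adjoint for $\la w,w'\ra_H:=\la w,Hw'\ra$. We claim that its spectrum lies in $[0,\theta(\kappa)]$. On $\cD$ we have Kantorovich's inequality
$$\sH^2\preceq\Pi H^2\preceq(L+\ell)\sH-L\ell I\preceq\frac{(L+\ell)^2}{4L\ell}\sH^2=\frac{\sH^2}{\cos^2\alpha}.$$
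The three bounds follow from $\|\Pi Hw\|\le\|Hw\|$, from $(LI-H)(H-\ell I)\succeq0$, and from completing a square. For $h>0$ and $a\in[0,\pi/2)$, the substitution $u=(1-t)/(th)$ gives
\begin{equation}\label{eq:int}
\int_0^1\frac{dt}{(1-t)^2+2t(1-t)h+t^2h^2/\cos^2a}=\frac1h\int_0^\infty\frac{du}{(u+1)^2+\tan^2a}=\frac{a\cot a}{h},
\end{equation}
where $a\cot a=1$ at $a=0$. Now $A_t=(1-t)^2I+2t(1-t)\sH+t^2\Pi H^2$, and inversion reverses the operator order. The spectral theorem for $\sH$ and \eqref{eq:int} with $a=\alpha$ and $a=0$ yield $(\alpha\cot\alpha)\sH^{-1}\preceq\sP\preceq\sH^{-1}$. This proves the claim.

\medskip\noindent\textbf{Step 2: H\"older calculus.} We use the standard interpolation inequalities \cite[Appendix A]{hormander}: $\|u\|_j\le C_r\|u\|_i^{1-\gamma}\|u\|_r^{\gamma}$ for $j=(1-\gamma)i+\gamma r$ with $i\le j\le r$. By compactness, $\|u\|_{r-1}\le\eta\|u\|_r+C_{r,\eta}\|u\|$ for any $\eta>0$. The product and chain rules, combined with interpolation, give
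\begin{equation}\label{eq:prod}
\|uv\|_r\le C_r(\|u\|_0\|v\|_r+\|u\|_r\|v\|_0),\qquad\|Q(\cdot,u)\|_r\le C_r\|u\|_0\|u\|_r .
\end{equation}
In the second bound $\|u\|_0\le1$, and $Q(x,u)$ denotes, here and below, a fixed smooth function that vanishes to second order at $u=0$. For $r\ge1$, a fixed smooth coefficient $B$, and $\|z\|_1\le1$, we also have
\begin{align}
\|Bu\|_r&\le M\|u\|_r+C_r\|u\|_{r-1},\label{eq:mult}\\
\|u\circ(\id+z)\|_r&\le M\|u\|_r+C_r(\|u\|_1\|z\|_r+\|z\|_1\|u\|_r),\label{eq:comp}\\
\|u\|_r&\le M\big(\|\curl(J_t^2u)\|_{r-1}+\|\dv u\|_{r-1}\big)+C_r\|u\|_{r-1},\label{eq:divcurl}
\end{align}
where $(\curl u)_{ij}=\partial_iu_j-\partial_ju_i$. Let us check that $M$ does not depend on $r$. Inequality \eqref{eq:mult} is the Leibniz rule.

For \eqref{eq:comp}, put $\xi=\id+z$. The difference $\partial^\beta(u\circ\xi)-(\partial^\beta u)\circ\xi$ is a sum of terms $(D^iu\circ\xi)D^{j_1}z\cdots D^{j_n}z$ with $i,n,j_1,\dots,j_n\ge1$ and $(i-1)+\sum_l(j_l-1)=|\beta|-1$. Interpolate each factor between the orders $1$ and $r$, and apply the weighted arithmetic--geometric mean inequality.

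For \eqref{eq:divcurl} with $r=1$, write $J_t^2u=\nabla q+a$ with $\dv a=0$. Schauder's estimate for the Laplacian \cite{gt} gives $\|a\|_1\le M(\|\curl(J_t^2u)\|_0+\|u\|_0)$. Schauder's estimate for $\dv(J_t^{-2}\nabla q)=\dv u-\dv(J_t^{-2}a)$ then bounds $\|\nabla q\|_1$. For general $r$, apply this case to each $\partial^\beta u$ with $|\beta|\le r-1$. The commutators with $J_t^2$ contribute at most $C_r\|u\|_{r-1}$.

\medskip\noindent\textbf{Step 3: estimates that lose one derivative.} We claim that, for $r\ge2$,
\begin{equation}\label{eq:lossy}
\|\omega_t\|_{r-1}+\|z_t\|_{r-1}+\|\dot\phi_t\|_{r-1}+\|\phi_t\|_{r-1}\le C_r\|W\|_r .
\end{equation}
Testing \eqref{eq:omega} against $\omega_t$ gives $\|\omega_t\|\le M\|W\|$. Since $DX_t=J_t+tDW$, we have $\|E_t\|_j\le C_j\|W\|_{j+1}$. Moreover, $\curl(J_t^2\omega_t)=\curl(W-E_t\omega_t)$ and $\dv\omega_t=-\omega_t\cdot\nabla\log\mu$. By \eqref{eq:divcurl} and \eqref{eq:prod},
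$$\|\omega_t\|_{r-1}\le C_r\big(\|W\|_{r-1}+\delta\|\omega_t\|_{r-1}+\|W\|_r\|\omega_t\|_0+\|\omega_t\|_{r-2}\big).$$
The second term is absorbed into the left side. So is the fourth, up to $C_r\|\omega_t\|$. For $r=2$ the third is absorbed too, so $\|\omega_t\|_1\le M\|W\|_2\le1$. The bound on $\omega_t$ follows for every $r$.

Next, $\dot z_t=-\omega_t\circ(\id+z_t)$ and $z_0=0$. By \eqref{eq:comp}, $\|z_t\|_1\le M\delta$ as long as $\|z_t\|_1\le1$, and hence on all of $[0,1]$. Then \eqref{eq:comp} and Gr\"onwall's lemma give the bound on $z_t$. Finally,
$$\dot\phi_t=(W-DX_t\,\omega_t)\circ\xi_t+DU\,z_t+Q(\cdot,z_t),\qquad\phi_0=0,$$
and \eqref{eq:prod}, \eqref{eq:comp} give the rest of \eqref{eq:lossy}. Taking $r=3$, all four fields have $\|\cdot\|_2\le M\delta$.

\medskip\noindent\textbf{Step 4: contraction of the gap.} Let $w(S):=\Pi(H^{-1}W)$. We first show that, if $\|W\|_1$ is small,
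\begin{equation}\label{eq:tangent}
\|H^{-1}W-w(S)\|\le M\|W\|_1\|W\|,\qquad e(S)=\big(1+O(\|W\|_1)\big)\|w(S)\|_H^2 .
\end{equation}
The map $T^{-1}\circ S=:\id+a$ preserves $\mu$. We have $a=H^{-1}W+O(|W|^2)$ and $\|a\|_{C^1}\le M\|W\|_1$. Define fields $a_\tau$, $\tau\in[0,1]$, by
$$a_\tau(y):=\frac{a(x)\,\mu(x)}{\mu(y)\det(I+\tau Da(x))}\qquad\text{at }y=x+\tau a(x).$$
For smooth periodic $g$, a change of variables gives $0=\int[g(x+a(x))-g(x)]\mu(x)\,dx=\int_0^1\la\nabla g,a_\tau\ra\,d\tau$. So $\int_0^1a_\tau d\tau\in\cD$. Also, $|a_\tau(y)-a(y)|\le M\|a\|_{C^1}|a(x)|$. Hence $a$ is within $M\|W\|_1\|W\|$ of $\cD$, which proves the first part of \eqref{eq:tangent}. For the second, take $\varphi=\Psi$ in \eqref{eq:dual} and expand $\overline\Psi$ at $T(x)$, where its Hessian is $H(x)^{-1}$. This gives $e(S)=(1+O(\|W\|_0))\la W,H^{-1}W\ra$, and the first part applies.

Now write $\approx$ for equality up to an $L^2(\mu)$ error $M\delta\|W\|$, and let $w=w(S)$. By \eqref{eq:omega} and \eqref{eq:tangent}, $A_t\omega_t=\Pi W-\Pi E_t\omega_t\approx\sH w$. Since $\xi_t$ preserves $\mu$, we have $\|z_t\|\le\int_0^1\|\omega_\tau\|d\tau\le M\|W\|$. Since $\omega_t$ is $M\delta$-Lipschitz, $\omega_t\circ\xi_t\approx\omega_t$. Therefore
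$$z_1\approx-\sP\sH w,\qquad W'=W+(S\circ\xi_1-S)\approx W+Hz_1\approx H\Lambda w .$$
By Step 3, $\|W'\|_1\le M\delta$, so \eqref{eq:tangent} also applies to $\cR(S)$. Together with Step 1, this yields
\begin{equation}\label{eq:contract}
\|w(\cR(S))-\Lambda w(S)\|\le M\delta\|w(S)\|,\qquad e(\cR(S))\le(\theta(\kappa)+M\delta)^2e(S).
\end{equation}

\medskip\noindent\textbf{Step 5: the flow regains the lost derivative.} We claim that there is $M_0\ge2$, independent of $r$, such that for each $r\ge3$ and some $\delta_r>0$,
\begin{equation}\label{eq:noloss}
\|W'\|_r\le M_0\|W\|_r+1\qquad\text{whenever }\delta\le\delta_r .
\end{equation}
As for the Euler equations \cite{em}, the gain is seen in Lagrangian variables. Put
$$\zeta_t:=J_t^{-1}\phi_t,\qquad N:=1+\|W\|_r+\sup_t(\|z_t\|_r+\|\zeta_t\|_r)<\infty .$$
Let $o(1)$ denote a quantity bounded by $C_r\delta^{1/r}$. Each $u\in\{W\circ\xi_t,z_t,\zeta_t,\phi_t\}$ satisfies $\|u\|_0\le M\delta$ and $\|u\|_r\le C_rN$. By interpolation, $\|u\|_{r-1}\le o(1)N$. We now estimate the two terms in \eqref{eq:divcurl} for $u=\zeta_t$.

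\textit{Divergence.} From $\Phi_t=(T_t+tW)\circ\xi_t$ we get $\zeta_t=z_t+tJ_t^{-1}(W\circ\xi_t)+Q(\cdot,z_t)$. By \eqref{eq:prod}--\eqref{eq:comp},
\begin{equation}\label{eq:zeta-z}
\|\zeta_t-z_t\|_r\le M\|W\|_r+o(1)N .
\end{equation}
The identity $\det(I+Dz_t)=\mu/(\mu\circ\xi_t)$ reads $\dv z_t=-z_t\cdot\nabla\log\mu+Q(\cdot,(z_t,Dz_t))$. So $\|\dv z_t\|_{r-1}\le o(1)N$, and $\|\dv\zeta_t\|_{r-1}\le M\|W\|_r+o(1)N$.

\textit{Curl.} The field $(J_t+D\phi_t^\top)(U+\dot\phi_t)=D\Phi_t^\top\dot\Phi_t=\nabla(s_t\circ\Phi_t)$ is a gradient. So are
$$J_tU=\nabla(\psi+t|U|^2/2)\qquad\text{and}\qquad D\phi_t^\top U+\dot J_t\phi_t=\nabla(\phi_t\cdot U).$$
As $J_t$ and $\dot J_t=H-I$ commute, $J_t\dot\phi_t-\dot J_t\phi_t=J_t^2\dot\zeta_t$. Hence $J_t^2\dot\zeta_t+D\phi_t^\top\dot\phi_t$ is a gradient. Put $\{u,v\}_{ij}:=\partial_iu\cdot\partial_jv-\partial_ju\cdot\partial_iv$. Taking the curl and integrating in time, we obtain
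\begin{equation}\label{eq:curl}
\curl(J_t^2\zeta_t)=\int_0^t\curl(2J_\tau\dot J_\tau\zeta_\tau)\,d\tau-\int_0^t\{\dot\phi_\tau,\phi_\tau\}\,d\tau .
\end{equation}
Apply $\partial^\beta$, $|\beta|\le r-1$, to the last integral. The term in which all these derivatives fall on $\dot\phi$ is the only one that \eqref{eq:lossy} does not control. We integrate it by parts in time:
$$\int_0^t\{\partial^\beta\dot\phi_\tau,\phi_\tau\}\,d\tau=\{\partial^\beta\phi_t,\phi_t\}-\int_0^t\{\partial^\beta\phi_\tau,\dot\phi_\tau\}\,d\tau .$$
The right side has $\|\cdot\|_0\le C_r\delta N$. Every other integrand is bounded by $C_r\|\dot\phi\|_i\|\phi\|_j$ with $i\ge1$, $j\ge2$ and $i+j\le r+1$. By interpolation and \eqref{eq:lossy}, this is at most
$$C_r\big(\|\dot\phi\|_1\|\phi\|_r+\|\dot\phi\|_{r-1}\|\phi\|_2\big)\le C_r\delta N .$$

We bound the first integral in \eqref{eq:curl} by \eqref{eq:mult}. Then \eqref{eq:divcurl} gives
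$$\|\zeta_t\|_r\le M\|W\|_r+M\int_0^t\|\zeta_\tau\|_r\,d\tau+o(1)N .$$
By Gr\"onwall's lemma, $\|\zeta_t\|_r\le M\|W\|_r+o(1)N$. With \eqref{eq:zeta-z}, this gives $N\le2+M\|W\|_r$ for small $\delta$. Since $W'=H\zeta_1$, one more use of \eqref{eq:mult} proves \eqref{eq:noloss}.

\medskip\noindent\textbf{Step 6: induction.} Sobolev embedding and interpolation between Sobolev norms give
\begin{equation}\label{eq:gn}
\|u\|_j\le C_r\|u\|^{1-\gamma}\|u\|_r^{\gamma}\qquad\text{if }\gamma:=(d+j+1)/r<1 .
\end{equation}
Take $j=3$. Because $M_0$ does not depend on $r$, we can fix $r$ so large that $\eta:=\lambda^{1-\gamma}M_0^\gamma<1$. Then fix $\delta_*>0$ so small that Steps 3--5 apply for $\delta\le\delta_*$, and that $\prod_{i\ge0}(1+M\delta_*\eta^i/\lambda)^2\le2$ with $M$ from \eqref{eq:contract}.

Let $W_k:=S_k-T$, and suppose that $\|W_i\|_3\le\delta_*\eta^i$ for all $i<k$. Then $S_k$ is well defined and smooth. By \eqref{eq:contract} and \eqref{eq:noloss},
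$$e(S_k)\le2\lambda^{2k}e(S_0),\qquad\|W_k\|_r\le M_0^k(R+1).$$
By \eqref{eq:gap} and \eqref{eq:gn}, $\|W_k\|_3\le C_r(2L\varepsilon_0)^{(1-\gamma)/2}(R+1)^\gamma\eta^k$. This is at most $\delta_*\eta^k$ for a small $\varepsilon_0$ independent of $k$, which closes the induction.

Finally, $\|W_k\|_3\to0$. So \eqref{eq:noloss} holds at any order $r'$ for all large $k$, and $\|W_k\|_{r'}=O(M_0^k)$. Using \eqref{eq:gn} with $r'$ large, we get $\|W_k\|_j\to0$ for every $j$.
\end{proof}

\section{Sharpness of the rate and of the assumptions}
In this section, we show that $\theta(\kappa)$ is the exact worst-case rate, and that regular marginals alone do not guarantee convergence. Let $d\ge2$.

\begin{theorem}\label{th:sharp}
Let $\kappa_0$ be the condition number of $H(x_0)$ at any point $x_0$. For all $k\ge1$ and $0<\lambda<\theta(\kappa_0)$, there are smooth transport maps $S_0\ne T$, arbitrarily close to $T$ in $C^\infty$, with $e(S_k)\ge\lambda^{2k}e(S_0)$. For every $\kappa>1$, there are $\mu,\nu,x_0$ with $\kappa_0=\kappa$.
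\end{theorem}
\begin{proof}
Let $L_0,\ell_0$ be the extreme eigenvalues of $H_0:=H(x_0)$, with unit eigenvectors $v_+,v_-$. Put $v:=(\sqrt{\ell_0}\,v_++\sqrt{L_0}\,v_-)/\sqrt{L_0+\ell_0}$, and let $n\perp v$ be a unit vector in the same plane. With $h:=v\cdot H_0v$ and $\alpha_0:=\arcsin\frac{\kappa_0-1}{\kappa_0+1}$, a direct computation gives $|H_0v|=h/\cos\alpha_0$.

Write $J^0_t:=J_t(x_0)$. The vector $H_0v-h(J^0_t)^2v/|J^0_tv|^2$ lies in this plane and is orthogonal to $v$, so it equals $c_tn$ for a scalar $c_t$. By \eqref{eq:int},
\begin{equation}\label{eq:symbol}
\int_0^1|(J_t^0)^{-1}(H_0v-c_tn)|^2dt=\int_0^1\frac{h^2\,dt}{|J^0_tv|^2}=h\,\alpha_0\cot\alpha_0 .
\end{equation}
Take a smooth bump $\chi$ near $x_0$, a frequency $F$, and $g:=F^{-1}\chi\sin(Fn\cdot x)$. Set
$$w:=(v\,\partial_ng-n\,\partial_vg)/\mu\in\cD,\qquad q_t:=c_tg/\mu .$$
With $f:=\chi\cos(Fn\cdot x)/\mu$, we have $w=fv+O(1/F)$ and $\nabla q_t=c_tfn+O(1/F)$. For $\omega:=A_t^{-1}\sH w$,
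$$\la\sH w,A_t^{-1}\sH w\ra=\|J_t\omega\|^2=\la Hw-\nabla q_t,\omega\ra .$$
By Cauchy--Schwarz, this quantity is at most $\|J_t^{-1}(Hw-\nabla q_t)\|^2$. Integrate in $t$, let $F\to\infty$, and then shrink the support of $\chi$. By \eqref{eq:symbol}, the upper limit of $\la\sH w,\sP\sH w\ra/\|w\|_H^2$ is at most $\alpha_0\cot\alpha_0$. So some smooth $w\in\cD$ has $\la w,\Lambda w\ra_H>\lambda\|w\|_H^2$. Jensen's inequality for the spectral measure gives $\|\Lambda^kw\|_H>\lambda^k\|w\|_H$.

Let $S_0=T\circ\Xi_\tau$, where $\Xi_\tau$ is the time-$\tau$ flow of $w$. Then $S_0-T=\tau Hw+O(\tau^2)$ in every norm. By \eqref{eq:lossy}, $\|S_i-T\|_3=O(\tau)$ for $i\le k$. By \eqref{eq:tangent} and \eqref{eq:contract}, $e(S_k)/e(S_0)\to\|\Lambda^kw\|_H^2/\|w\|_H^2$ as $\tau\to0$.

For the last claim, take $\mu=1$, $\psi=\frac{\kappa-1}{\kappa+1}(\cos2\pi x_1-\cos2\pi x_2)/(4\pi^2)$, $\nu=T_\#\mu$ and $x_0=0$.
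\end{proof}

For a nonsmooth map, the minimizer in \eqref{eq:loss} is taken in the $L^2$ closure of the gradients, as in \cite{hcd}. The next example uses the mechanism found there, in which the support of the interpolation splits. Here it closes up again at both ends, so that both marginals are smooth and positive.

\begin{theorem}\label{th:crack}
Let $\mu=1$. There are smooth densities $\nu_\epsilon\to1$ in $C^\infty$ and piecewise smooth transport maps $S_\epsilon\to\id$ uniformly, such that $S_\epsilon$ is a fixed point of $c$-RF with $e(S_\epsilon)>0$.
\end{theorem}
\begin{proof}
It suffices to treat $d=2$ and leave the other coordinates fixed. Rescale the torus so that it contains the closure of the unit disc $B\subset\mathbb C$. Near $\partial B$, solve
$$\det D^2\varphi=1,\qquad\nabla\varphi(e^{ia})=e^{i(a+\epsilon\sin a)},\qquad\varphi(1)=1/2 .$$
The Cauchy data are consistent, because the tangential derivative $\sin(\epsilon\sin a)$ has mean zero. They are noncharacteristic for small $\epsilon$. The Cauchy--Kovalevskaya theorem, with $\epsilon$ as an extra variable, gives a solution $\varphi=|\cdot|^2/2+u$ on a fixed annulus, with $u=O(\epsilon)$ in every norm.

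Cut $u$ off away from $\partial B$ and extend it by zero to the interior. For small $\epsilon>0$, $\varphi$ is uniformly convex, and $\nabla\varphi$ is a diffeomorphism of $\overline B$ with Jacobian $1$ near $\partial B$. Let $S_\epsilon=\nabla\varphi$ on $B$ and $S_\epsilon=\id$ elsewhere. Then $\nu_\epsilon:=(S_\epsilon)_\#\mu$ equals $1$ near $\partial B$ and outside $B$. It is smooth and tends to $1$. The map $S_\epsilon$ jumps across $\partial B$ while $T$ is continuous, so $e(S_\epsilon)>0$ by \eqref{eq:gap}.

For $0<t<1$, the closure $B_t$ of $X_t(B)$ meets $\partial B$ only at $\pm1$. The velocity of the interpolation is zero outside $B$. On $B_t$ it is $\nabla s_t$, where $s_t\circ X_t=u+t|\nabla u|^2/2$. Points have zero capacity in the plane, so there are smooth $0\le\chi_j\le1$, vanishing near $\pm1$, with $\chi_j\to1$ a.e.\ and $\int|\nabla\chi_j|^2\to0$. Each $\chi_js_t$ extends from $B_t$ to a smooth function supported in $B$. The gradients of these extensions converge to the velocity in $L^2((X_t)_\#\mu)$. So this velocity minimizes \eqref{eq:loss} with zero loss. Its flow lines are the segments $X_t(x)$, and $c$-RF returns $S_\epsilon$.
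\end{proof}

\section{Global consequences}
In this section, we remove the requirement of a small initial gap in three ways.

\begin{theorem}\label{th:global}
Fix $\lambda$ and $r$ as in Theorem~\ref{th:main}.
\begin{enumerate}
\item[(a)] For any sequence of admissible iterates, either $\|S_k-T\|_r\to\infty$, or $S_k\to T$ in $C^\infty$ and $e(S_k)=O(\lambda^{2k})$.
\item[(b)] If $\mu,\nu$ lie in a sufficiently small $C^\infty$ neighbourhood of the uniform density, then $c$-RF started from the independent coupling converges to $T$ exponentially.
\item[(c)] For arbitrary $\mu,\nu$, put $\nu_\tau:=(1-\tau)\mu+\tau\nu$ and start from $S=\id$. At stage $j=1,\dots,n$, replace $S$ by $\Gamma_j\circ S$, where $\Gamma_j$ is the AM flow of $\{\nu_\tau\}$ over $[\frac{j-1}n,\frac jn]$, and then iterate $\cR$. For $n$ large enough, and with finitely many iterations at each stage $j<n$, the last stage reaches $e(S)\le\varepsilon$ after at most
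$$N_0+\tfrac12\sqrt\kappa\,\log(1/\varepsilon)$$
AM problems in total. Here $N_0$ and the first $n-1$ stages do not depend on $\varepsilon\in(0,1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Suppose that a subsequence is bounded in $\|\cdot\|_r$. A further subsequence converges in $C^2$ to a transport map $S_\infty$. By \eqref{eq:step}, $\cL(S_k)\to0$. The first claim of Theorem~\ref{th:pl} then gives $S_\infty=\nabla\varphi$ with $\varphi-|\cdot|^2/2$ periodic. The Jacobian equation passes to the limit, so $\det D^2\varphi=\mu/(\nu\circ S_\infty)>0$. At a minimum of the periodic part, $D^2\varphi\succeq I$. By connectedness, $D^2\varphi$ is positive definite everywhere. Thus $S_\infty$ is optimal by \eqref{eq:dual}, and Theorem~\ref{th:main} applies to a late term of the subsequence.

(b) Joining independent samples by shortest segments gives the smooth positive path
$$p_t(x)=\int_{[-1/2,1/2]^d}\mu(x-tv)\,\nu(x+(1-t)v)\,dv .$$
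Take any sequence $(\mu,\nu)\to(1,1)$ in $C^\infty$. It is a bounded family, and $p_t(x)\to1$ smoothly in $(t,x)$. By elliptic regularity, the first iterate tends to $\id$ in $C^\infty$, so its gap tends to zero. The uniform version of Theorem~\ref{th:main} applies to all but finitely many terms. As $C^\infty$ is metrizable, the claim follows.

(c) This is the continuity method; compare \cite{lr}. The pairs $(\mu,\nu_\tau)$ form a bounded family. Their OT maps $T^\tau$ depend continuously on $\tau$ in $C^\infty$, by compactness and uniqueness. By Theorem~\ref{th:main} and \eqref{eq:gap}, there are $r'$ and $\eta>0$, independent of $\tau$, such that $c$-RF converges to $T^\tau$ in $C^\infty$ from every smooth transport map within $\eta$ of $T^\tau$ in $\|\cdot\|_{r'}$.

As $n\to\infty$, $\Gamma_j\to\id$ in $C^\infty$, uniformly in $j$. Fix $n$ with $\|\Gamma_j\circ T^{(j-1)/n}-T^{j/n}\|_{r'}\le\eta/2$ for all $j$. By induction from $T^0=\id$, finitely many iterations at each stage put the start of the next stage within $\eta$ of its OT map. The last stage therefore converges to $T$ in $C^\infty$. After finitely many of its steps, Theorem~\ref{th:main} applies with $\lambda=e^{-1/\sqrt\kappa}\ge\theta(\kappa)$, which gives the stated count.
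\end{proof}

Only the rate is dimension-free: $r$, $\varepsilon_0$ and $N_0$ depend on $d$ and on the densities. We do not treat other costs or noncompact domains, and we do not decide whether the first alternative in (a) can occur.

\medskip
\noindent\textit{Near a smooth Brenier map, $c$-Rectified Flow converges at the accelerated rate $1-\Theta(\kappa^{-1/2})$, although it uses no momentum, no step size and no knowledge of $\kappa$. Along admissible iterates, a loss of regularity is the only way in which it can fail to reach the OT map.}

\begin{thebibliography}{99}\small
\bibitem{aht} S.~Angenent, S.~Haker and A.~Tannenbaum. Minimizing flows for the Monge--Kantorovich problem. \textit{SIAM J. Math. Anal.}, 35, 2003.
\bibitem{ch} A.~Chambolle and J.~Hertrich. Limit points of reflow with minibatch optimal transport. arXiv:2608.07042, 2026.
\bibitem{cordero} D.~Cordero-Erausquin. Sur le transport de mesures p\'eriodiques. \textit{C. R. Acad. Sci. Paris S\'er. I}, 329, 1999.
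\bibitem{em} D.~Ebin and J.~Marsden. Groups of diffeomorphisms and the motion of an incompressible fluid. \textit{Ann. of Math.}, 92, 1970.
\bibitem{gt} D.~Gilbarg and N.~Trudinger. \textit{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem{hcd} J.~Hertrich, A.~Chambolle and J.~Delon. On the relation between rectified flows and optimal transport. \textit{NeurIPS}, 2025. arXiv:2505.19712.
\bibitem{hormander} L.~H\"ormander. The boundary problems of physical geodesy. \textit{Arch. Ration. Mech. Anal.}, 62, 1976.
\bibitem{ofm} N.~Kornilov, P.~Mokrov, A.~Gasnikov and A.~Korotin. Optimal flow matching: learning straight trajectories in just one step. \textit{NeurIPS}, 2024.
\bibitem{liu} Q.~Liu. Rectified flow: a marginal preserving approach to optimal transport. arXiv:2209.14577, 2022.
\bibitem{rf} X.~Liu, C.~Gong and Q.~Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. \textit{ICLR}, 2023.
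\bibitem{lr} G.~Loeper and F.~Rapetti. Numerical solution of the Monge--Amp\`ere equation by a Newton's algorithm. \textit{C. R. Math. Acad. Sci. Paris}, 340, 2005.
\bibitem{manole} T.~Manole, S.~Balakrishnan, J.~Niles-Weed and L.~Wasserman. Plugin estimation of smooth optimal transport maps. \textit{Ann. Statist.}, 52, 2024.
\bibitem{survey} E.~Mirafzali and R.~Marinescu. Geometry and stochastic analysis of flow and diffusion models: a survey. arXiv:2611.12107, 2026.
\bibitem{am} K.~Neklyudov, R.~Brekelmans, D.~Severo and A.~Makhzani. Action matching: learning stochastic dynamics from samples. \textit{ICML}, 2023.
\bibitem{nguyen} H.~Q.~Nguyen and T.~T.~Nguyen. On global stability of optimal rearrangement maps. \textit{Arch. Ration. Mech. Anal.}, 238, 2020.
\bibitem{wang} L.~Wang, Z.~Xu, Q.~Liu and H.~H.~Zhou. Computational and statistical guarantees of the $c$-rectified flow. Preprint, 2026 (cited from memory).
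\end{thebibliography}

\end{document}
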